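# Minimax Rates for the Target Subspace in Distance-based Dimension Reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ni, Yu, Ko and Huo reduce a random vector $X$ to a *target subspace*, whose orthogonal complement is independent of a response $Y$. We determine how well this subspace can be estimated under their three assumptions: boundedness, linearity of the independence set, and a lower bound $\gamma$ on the squared distance covariance (dCov) of each direction in the subspace. The answer is governed by thresholds $\gamma_k\asymp 1/k$. Below $\gamma_2$, no estimator is uniformly consistent. Nevertheless, the target can always be covered by an estimated subspace whose dimension depends on neither the ambient dimension nor the sample size $N$. For $\gamma_{k+1}<\gamma<\gamma_k$, the minimax coverage error has exact order $N^{-1/(2k)}$. A randomized inverse regression attains this rate without optimization, in time linear in the ambient dimension. The underlying algebraic fact also proves a conjecture of Kazhdan and Polishchuk on linear subspaces of hypersurfaces.

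## 1 Introduction

Let $X\in\mathbb R^p$ and $Y\in\mathbb R^q$ be random vectors. Ni, Yu, Ko and Huo [1] look for a small subspace $\mathcal S_X$ such that

$$Q_{\mathcal S_X}X\perp\!\!\!\perp Y, \tag{1.1}$$

where $Q_{\mathcal S}$ projects onto $\mathcal S^\perp$. They treat $Y$ in the same way, and all our statements hold with the two vectors exchanged. Their method, S²D²R, selects or eliminates one direction at a time by optimizing dCov. Its aim is a fast, model-free estimator that needs no knowledge of the dimension and has a non-asymptotic error bound.

The analysis in [1] leaves the accuracy of the subspace open. The consistency theorems assume that the estimated dimension is correct and that the nonconvex searches are solved globally. The non-asymptotic theorems control tests of directions, rather than the distance between subspaces.

This paper settles the question under the same assumptions. The main obstacle is that a distribution can be arbitrarily close to others with quite different target subspaces. We show that all these competitors lie near one subspace of bounded dimension, which can be found by linear algebra. The optimal rate is unusual: the strength of the signal determines its *exponent*.

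### 1.1 Existing Guarantees for Dimension Reduction

Sliced inverse regression (SIR, [2]) and its higher-moment relatives [3] rely on conditions on the conditional moments of the predictor. Minimax rates are known for Gaussian predictors when the inverse regression curve sees every relevant direction [4]. There, a fixed signal strength affects only the constant.

The dCov methods of Sheng and Yin [5] assume that the retained and discarded parts of $X$ are independent. They lead to nonconvex programs, for which local algorithms have been developed [1, 6]. Condition (1.1) allows arbitrary dependence between the two parts, and so do our results.

Fractional rates caused by multiple roots are familiar from locally unidentified moment models [7] and finite mixtures [8]. Our lower bound uses the same mechanism. The harder task is the matching upper bound, which must hold in every ambient dimension and at singularities of every form.

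### 1.2 Existing Results on Subspaces Contained in a Cone

Király et al. [9] express problems like (1.1) through polynomial equations in cumulants and solve them under genericity conditions. González-Sanz et al. [10] estimate algebraic sets at nearly parametric rates near regular points. We assume neither genericity nor regularity.

Kazhdan and Polishchuk [11] consider the linear subspaces of minimal codimension in a hypersurface. They conjectured that the codimension of the intersection of these subspaces is bounded in terms of their common codimension and the degree. They proved this for degree at most three and for codimension at most two. We know of no earlier proof in general. Ours adapts the general-position method of Lovász [12] and the triangularity argument of Frankl [13].

The estimator borrows the idea of a randomized range finder [14] and the Brownian representation of dCov [15].

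### 1.3 Summary of main contributions

1. We determine the minimax coverage rate for every signal strength other than the thresholds $\gamma_k$ (Theorems 3.3 and 3.4). The upper bound does not depend on $p$.
2. We show that uniform estimation with the exact dimension is possible above $\gamma_2$ and impossible below it. For a one-dimensional target and $\gamma_{k+1}<\gamma<\gamma_k$, exactly $k$ dimensions must be reported.
3. We recover the unknown dimension, and a subspace of that dimension with small residual dCov, in polynomial time (Theorem 3.5).
4. We prove the Kazhdan–Polishchuk conjecture over every field, with an explicit bound (Theorem 2.7).

Section 2 presents the method and Section 3 its analysis. Section 4 gives examples and Section 5 concludes. Proofs are in the appendix.

### 1.4 Notations

- **Projections:** $P_{\mathcal S}$ is the orthogonal projection onto $\mathcal S$, and $Q_{\mathcal S}=I-P_{\mathcal S}$. Matrix norms are operator norms.
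- **Subspace distance:** $\Delta_m(\mathcal S,\mathcal E)=\|P_{\mathcal S}-P_{\mathcal E}\|$.
- **Coverage error:** $\operatorname{err}(\mathcal S,\mathcal E)=\|Q_{\mathcal E}P_{\mathcal S}\|$. This is the largest distance from a unit vector of $\mathcal S$ to $\mathcal E$. It equals $\Delta_m$ when the dimensions agree.
- **Distance covariance:** $\mathcal V^2$ is the squared dCov, and $\Omega_N$ is its unbiased $U$-statistic estimator, as in [1].
- **Estimators:** They use $N$ independent observations and may be randomized. Probabilities include the randomization. The dimension $q$ is fixed.

## 2 Methodology

Section 2.1 states the model and Section 2.2 the algorithms. Section 2.3 explains why a bounded dimension suffices. Section 2.4 relates the target to the central subspace.

### 2.1 Target Subspaces and Moment Polynomials

**Definition 2.1.** A subspace $\mathcal S$ is *admissible* if $Q_{\mathcal S}X\perp\!\!\!\perp Y$. It is *minimal* if, in addition, none of its proper subspaces is admissible. The *independence set* is $\mathcal I_X=\{u:u^TX\perp\!\!\!\perp Y\}$.

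By the Cramér–Wold theorem, $\mathcal S$ is admissible exactly when $\mathcal S^\perp\subseteq\mathcal I_X$. The following are the assumptions of [1], with the bound normalized to one and the separation held constant.

**Assumption 2.2 (Boundedness).** $\|X\|\le1$ and $\|Y\|\le1$ almost surely.

**Assumption 2.3 (Linearity).** $\mathcal I_X$ is a linear subspace. Put $\mathcal S_X=\mathcal I_X^\perp$ and $d_x=\dim\mathcal S_X$.

**Assumption 2.4 (Separation).** $\mathcal V^2(u^TX,Y)\ge\gamma$ for every unit vector $u\in\mathcal S_X$.

Let $\mathcal P_p(d,\gamma)$ be the class of laws satisfying these assumptions with $d_x\le d$.

Let $\phi$ map $\mathbb R^q$ into a Hilbert space $\mathcal H$ so that

$$\langle\phi(y),\phi(y')\rangle=\tfrac12\big(\|y\|+\|y'\|-\|y-y'\|\big).$$

This is the covariance of Lévy's Brownian motion. Write $\bar\phi=\phi-\mathbb E\phi(Y)$. With primes denoting independent copies,

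$$\mathcal V^2(Z,Y)=-2\,\mathbb E\big[\|Z-Z'\|\langle\bar\phi(Y),\bar\phi(Y')\rangle\big]. \tag{2.1}$$

For a bounded scalar $U$, this equals $4\int\|\operatorname{Cov}(\mathbf 1\{U>t\},\phi(Y))\|^2dt$. Moreover, $\operatorname{Cov}(U,\phi(Y))=0$ exactly when $\mathbb E[U\mid Y]$ is constant [16].

The *moment polynomial* of order $k$ is

$$F(v)=\Big(\operatorname{Cov}\big((v^TX)^j,\phi(Y)\big)\Big)_{j=1}^k\in\mathcal H^k. \tag{2.2}$$

It vanishes on $\mathcal I_X$. The thresholds measure how much dependence can escape the low-order moments.

**Definition 2.5.** Let $\gamma_k$ be the supremum of $\mathcal V^2(U,Y)$ over pairs with $|U|\le1$ and $\|Y\|\le1$ for which $\mathbb E[U^j\mid Y]$ is constant for every $1\le j<k$.

**Proposition 2.6.**

(i) The thresholds are nonincreasing, and $1/(50k)\le\gamma_k\le C/k$ for an absolute constant $C$.

(ii) If $\gamma>\gamma_{k+1}$, there is $\eta=\eta(k,\gamma,q)>0$ such that, under Assumption 2.2, every unit vector $u$ with $\mathcal V^2(u^TX,Y)\ge\gamma$ has $\|F(u)\|\ge\eta$.

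### 2.2 Algorithmic Implementation

The first algorithm collects gradients of the empirical moment polynomial along a few random affine subspaces. Its inputs are an order $k$ and an upper bound $d\ge1$ on the dimension.

**Algorithm 1 (Randomized inverse regression).**

- **Step 0.** Put $m=k(d-1)+1$. Perform Steps 1 and 2 independently $m$ times, on the same data.
- **Step 1.** Draw independent vectors $g_0,\dots,g_d\sim N(0,I_p)$ and independent Lévy Brownian motions $W_1,\dots,W_k$. Put $v(\theta)=g_0+\sum_{i=1}^d\theta_ig_i$.
- **Step 2.** Using sample covariances, compute the coefficient vectors of the polynomial
$$\widehat b(\theta)=\sum_{j=1}^k j\,\widehat{\operatorname{Cov}}\Big(X\,\big(v(\theta)^TX\big)^{j-1},\,W_j(Y)\Big),\qquad\theta\in\mathbb R^d.$$
- **Step 3.** Return the span $\widehat{\mathcal E}$ of all these vectors.

Each $\widehat b$ has degree at most $k-1$, so

$$\dim\widehat{\mathcal E}\le D(d,k):=\big(k(d-1)+1\big)\binom{d+k-1}{d}.$$

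In particular, $D(d,1)=d$ and $D(1,k)=k$. For $k=1$ the algorithm is a form of SIR without standardization. For fixed $d$ and $k$, it takes $O(Np)$ operations once the Brownian motions have been sampled at the responses. That sampling takes $O(N^3)$ operations, or $O(N\log N)$ when $q=1$.

The second algorithm searches inside $\widehat{\mathcal E}$, where exhaustive search takes polynomial time.

**Algorithm 2 (Dimension selection).**

- **Step 1.** Compute $\widehat{\mathcal E}$ from one sample of size $N$.
- **Step 2.** For each $r\le\min(d,\dim\widehat{\mathcal E})$, form an $N^{-1/2}$-net, in $\Delta_m$, of the $r$-dimensional subspaces of $\widehat{\mathcal E}$. Minimize $\Omega_N(\mathbf XQ_{\mathcal S},\mathbf Y)$ over this net, using a second sample of size $N$.
- **Step 3.** Return the minimizer $\widehat{\mathcal S}$ for the smallest $r$ whose minimum is at most $1/\log N$. If there is none, return $\{0\}$.

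### 2.3 Why a Bounded Dimension Suffices

The zero set of $F$ may contain infinitely many maximal subspaces. Those of small codimension, however, share a large common part.

**Theorem 2.7.** Consider a family of homogeneous polynomials of degree at most $k$ on $\mathbb K^p$, where $\mathbb K$ is any field. Call a subspace *null* if every member of the family restricts to the zero polynomial on it. The intersection of all inclusion-maximal null subspaces of codimension at most $d$ has codimension at most

$$d\binom{d+k-1}{d}.$$

Null subspaces of minimal codimension are inclusion-maximal. The case of one polynomial therefore proves the conjecture of [11]. Theorem 3.1 below is a constructive counterpart that is stable under sampling error.

### 2.4 Relationship with Central Subspace

Suppose that the central subspace $\mathcal S$ exists and that $P_{\mathcal S}X\perp\!\!\!\perp Q_{\mathcal S}X$, as in [1]. Then $\mathcal S$ is admissible. Our upper bounds do not use Assumption 2.3, so they apply to $\mathcal S$ whenever its directions satisfy the separation condition.

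## 3 Convergence Analysis

Section 3.1 gives the basic inequality and its consequence for a fixed law. Section 3.2 determines the minimax rate, and Section 3.3 treats the dimension.

### 3.1 Consistency

Any part of an admissible subspace that Algorithm 1 misses carries almost no signal.

**Theorem 3.1.** Under Assumption 2.2, let $\mathcal S$ be admissible with $\dim\mathcal S\le d$. For every $\alpha\in(0,1)$ there is $C=C(d,k,\alpha)$ such that, with probability at least $1-\alpha$,

$$\|F(P_{\mathcal S}w)\|\le CN^{-1/2}\qquad\text{for all }w\perp\widehat{\mathcal E}\text{ with }\|w\|\le1.$$

**Theorem 3.2 (A fixed distribution).** Under Assumption 2.2, let $\mathcal S$ be a minimal admissible subspace with $\dim\mathcal S\le d$. For every sufficiently large fixed $k$,

$$\operatorname{err}(\mathcal S,\widehat{\mathcal E})=O_P(N^{-1/2}).$$

The constant in Theorem 3.2 depends on the law. The uniform rate is different.

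### 3.2 Non-asymptotic Convergence Rate

**Theorem 3.3 (Upper bound).** Let $\gamma>\gamma_{k+1}$ and $\alpha\in(0,1)$. There is $C=C(d,k,\gamma,q,\alpha)$ such that, for all $p$, $N$ and $P\in\mathcal P_p(d,\gamma)$,

$$\Pr\Big(\operatorname{err}(\mathcal S_X,\widehat{\mathcal E})\le CN^{-1/(2k)}\Big)\ge1-\alpha.$$

Without Assumption 2.3, the same bound holds for each admissible subspace of dimension at most $d$ that satisfies the separation condition.

**Theorem 3.4 (Lower bounds).** Let $0<\gamma<\gamma_k$.

(i) Fix $D\ge1$ and put $p=16(D+1)+1$. There is $c>0$ such that, for every $N$ and every estimator $\widetilde{\mathcal E}$ of dimension at most $D$,

$$\sup_{P\in\mathcal P_p(1,\gamma)}\Pr\Big(\operatorname{err}(\mathcal S_X,\widetilde{\mathcal E})\ge cN^{-1/(2k)}\Big)\ge\frac34.$$

(ii) Put $p=k+1$. There is $c>0$ such that, for every $N$ and every estimator $\widetilde{\mathcal E}$ of dimension less than $k$,

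$$\sup_{P\in\mathcal P_p(1,\gamma)}\Pr\Big(\operatorname{err}(\mathcal S_X,\widetilde{\mathcal E})\ge c\Big)\ge\frac1{2k}.$$

Thus, for $\gamma_{k+1}<\gamma<\gamma_k$ and any fixed output dimension $D\ge D(d,k)$, the minimax coverage error over all ambient dimensions has order $N^{-1/(2k)}$. The exponent is a step function of $\gamma$. By Proposition 2.6, it has infinitely many steps and is of order $\gamma$ as $\gamma\to0$.

Part (ii) with $k=2$ rules out uniform consistency in $\Delta_m$ for $\gamma<\gamma_2$, since an estimate of the wrong dimension has $\Delta_m=1$. If $\gamma$ tends to zero with $N$, as [1] permits, it rules out uniform coverage by any estimator of bounded dimension.

The inputs $d$ and $k$ need not be known. Take the sum of the outputs of Algorithm 1 over $d,k\le K_N$, where $K_N\to\infty$. Enlarging a subspace cannot increase the coverage error. This single estimator therefore attains all the rates in Theorems 3.2 and 3.3, and its dimension can be made to grow arbitrarily slowly.

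### 3.3 Estimation of the Dimension

Even when the subspace cannot be estimated uniformly, its dimension can.

**Theorem 3.5.** Let $\gamma>\gamma_{k+1}$ and $\alpha\in(0,1)$. There are $C$ and $N_0$, depending only on $(d,k,\gamma,q,\alpha)$, with the following property. For all $p$, all $N\ge N_0$ and all $P\in\mathcal P_p(d,\gamma)$, with probability at least $1-\alpha$, Algorithm 2 satisfies

$$\dim\widehat{\mathcal S}=d_x,\qquad \mathcal V^2(Q_{\widehat{\mathcal S}}X,Y)\le C\Big(N^{-1/(2k)}+\sqrt{\log N/N}\Big).$$

For fixed $d$ and $k$, its running time is linear in $p$ and polynomial in $N$.

When $\gamma>\gamma_2$, one can run Algorithm 1 again with $k=1$ and $d=\dim\widehat{\mathcal S}$, provided this dimension is positive. The result has dimension $d_x$ and $\Delta_m$-error $O_P(N^{-1/2})$, uniformly. Hence $\gamma_2$ is the exact boundary for uniform estimation in the loss used by [1].

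## 4 Illustrative Examples

**Example 4.1 (Why the gradients are restricted).** Let $X$ be uniform on the unit ball, and let $\psi$ be a smooth density supported inside it. For small $c>0$, put

$$\Pr(Y=\pm1\mid X)=\tfrac12\big(1\pm c\,\partial_1\Delta\psi(X)\big),$$

where $\Delta$ is the Laplacian. Then $\mathcal S_X=\operatorname{span}(e_1)$, and the first two moments of $X$ given $Y$ are constant. For $k=3$, $F(v)$ is a fixed vector times $v_1\|v\|^2$.

The gradients $\|v\|^2e_1+2v_1v$ span $\mathbb R^p$, so using all of them gives no reduction. Along a random line they span at most three dimensions. The line meets $\{v_1=0\}$, and the gradient at that point is a nonzero multiple of $e_1$. The algorithm captures $e_1$ without locating the intersection.

**Example 4.2 (Higher-order interactions).** Take a hypergraph on $\{1,\dots,p\}$ whose edges have size $k\ge2$. Let $X$ be uniform on $\{\pm p^{-1/2}\}^p$. Let $Y$ encode an independent uniform edge $e$ together with the sign of $\prod_{i\in e}X_i$. A single edge of size two gives the $V$-structure of [1].

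Conditional characteristic functions show that $u\in\mathcal I_X$ exactly when $\prod_{i\in e}u_i=0$ for every edge. Thus the minimal admissible subspaces are spanned by the minimal vertex covers, and order $k$ detects them.

Now take a set $B$ of size $a+k-1$. For each $J\subset B$ of size $k-1$, add $b$ new vertices $z_{J,i}$ and the edges $J\cup\{z_{J,i}\}$. Each set

$$(B\setminus J)\cup\{z_{J,1},\dots,z_{J,b}\}$$

is a minimal cover of size $d=a+b$. Their union has at least $b\binom{a+k-1}{k-1}$ elements. Taking $a\approx b$ shows that, for fixed $k$, the order $d^k$ in Theorem 2.7 is optimal. The dimension $D(d,k)$ has the same order.

## 5 Conclusion

The assumptions of [1] suffice to learn the dimension of the target subspace and to cover the subspace in bounded dimension. They suffice to estimate the subspace itself uniformly only when the signal is strong. The optimal coverage rate is determined by the number of moments that a signal of the given strength can evade.

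We have not determined the rate at the thresholds themselves, or the smallest possible output dimension when both $d$ and $k$ exceed one. The constants and the running-time exponent of Algorithm 2 are large, and we make no claim about numerical performance.

## Appendix

The proofs follow the order of the statements.

### A Proofs for Section 2

#### A.1 Proof of Proposition 2.6

Monotonicity is clear.

*Upper bound.* The case $k=1$ follows from boundedness. For $k\ge2$, take a pair as in Definition 2.5 and put $\Lambda(t)=\mathbb E[\bar\phi(Y)\mathbf 1\{t<U\}]$ on $[-1,1]$. For $1\le j<k$,

$$\int_{-1}^1t^{j-1}\Lambda(t)\,dt=j^{-1}\operatorname{Cov}(U^j,\phi(Y))=0.$$

Thus $\Pi\Lambda=0$, where $\Pi$ is the $L^2[-1,1]$ projection onto polynomials of degree at most $k-2$.

After the substitution $t=\cos\vartheta$, the $n$th cosine coefficient of $\mathbf 1\{t<u\}$ has absolute value at most $2/(\pi n)$. Hence $\|(I-\Pi)\mathbf 1\{\cdot<u\}\|_{L^2}\le Ck^{-1/2}$, uniformly in $u$. Since $\mathbb E\|\bar\phi(Y)\|\le1$, Minkowski's inequality gives $\mathcal V^2(U,Y)=4\|\Lambda\|_{L^2}^2\le C'/k$.

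*Lower bound.* Put $a=1/(4k)$. By Bernstein's inequality, every polynomial $h$ of degree at most $k$ satisfies

$$|h(a)-h(0)|\le\tfrac12\max_{[-1,1]}|h|.$$

By the Hahn–Banach and Riesz theorems, this functional is represented by a signed measure $\nu$ on $[-1,1]$ of total variation at most $1/2$. Put $\sigma=\delta_a-\delta_0-\nu$. It annihilates these polynomials, has $\|\sigma\|\le5/2$, and satisfies $\sigma((t,1])\ge1/2$ for $0<t<a$.

Draw $U$ from $|\sigma|/\|\sigma\|$. Let $Y=\pm e_1$ according to the sign of $d\sigma/d|\sigma|$ at $U$. The conditional moments agree through order $k$, and

$$\mathcal V^2(U,Y)=\frac2{\|\sigma\|^2}\int\sigma((t,1])^2dt\ge\frac1{50k}.$$

*Part (ii).* The laws of $(U,Y)$ with $|U|\le1$ and $\|Y\|\le1$ form a weakly compact set. Both $\mathcal V^2(U,Y)$ and $\sum_{j\le k}\|\operatorname{Cov}(U^j,\phi(Y))\|^2$ are continuous on it. Where the second vanishes, the first is at most $\gamma_{k+1}$. The second is therefore bounded away from zero on the compact subset $\{\mathcal V^2\ge\gamma\}$. ∎

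#### A.2 Proof of Theorem 2.7

Among the subspaces in the statement, choose $L_1,\dots,L_n$ successively so that each strictly decreases the intersection, until the full intersection is reached. Its codimension is at most $nd$. It suffices to prove $n\le\binom{d+k-1}{d}$.

Choose $w_j\in\big(\bigcap_{i<j}L_i\big)\setminus L_j$. By maximality, some member $f_j$ of the family does not restrict to zero on $L_j+\operatorname{span}(w_j)$. Put

$$h_j(y)=f_j(y+w_j)-f_j(y).$$

This polynomial has degree at most $k-1$ and restricts to zero on $L_i$ for $i<j$. It does not restrict to zero on $L_j$. Indeed, the coefficients of $f_j(y+tw_j)$ in $t$ have different degrees in $y$, so they cannot cancel at $t=1$.

Extend $\mathbb K$ to an infinite field, and consider an affine map $\theta\mapsto g_0+\sum_{i\le d}\theta_ig_i$. Let $d_j$ be the codimension of $L_j$. For generic $g_0,\dots,g_d$, the flat $g_0+\operatorname{span}(g_1,\dots,g_{d_j})$ meets $L_j$ in one point $y_j$. This point is a rational function of the $g_i$, and it equals $g_0$ when $g_0\in L_j$. Hence $h_j(y_j)$ is a nonzero rational function.

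Choose the $g_i$ so that all $n$ of these functions are defined and nonzero. The matrix $(h_j(y_i))$ is then triangular with nonzero diagonal. The compositions of the $h_j$ with the affine map are therefore linearly independent. They lie in the space of polynomials of degree at most $k-1$ in $d$ variables, which has dimension $\binom{d+k-1}{d}$. ∎

### B Proofs of Theorems 3.1, 3.2 and 3.3

We use two published results.

- **Anti-concentration [17].** If $h$ is a real polynomial of degree at most $k$ in independent standard Gaussian variables, and $\mathbb Eh^2\ge1$, then $\Pr(|h|\le\epsilon)\le Ck\epsilon^{1/k}$ for an absolute constant $C$.
- **Covering numbers [18, Chapter 5].** For $\epsilon\le1$, a semialgebraic subset of the unit ball of $\mathbb R^n$ of dimension at most $r$ has an $\epsilon$-net of at most $C\epsilon^{-r}$ of its points. Here $C$ depends only on $n$ and on the number and degrees of the defining polynomials.

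We also use an interpolation fact. For a vector-valued polynomial of degree at most $k$ in at most $d$ variables, three quantities are comparable: its largest coefficient, its supremum on the unit ball, and its maximum on a suitable fixed finite subset of that ball. The comparison constants depend only on $d$ and $k$.

#### B.1 Proof of Theorem 3.1

All constants below depend only on $(d,k,\alpha)$. The case $\mathcal S=\{0\}$ is trivial. Setting surplus coordinates of $\theta$ to zero and discarding surplus repetitions only shrinks $\widehat{\mathcal E}$. We may therefore assume $\dim\mathcal S=d$. Put $L=\mathcal S^\perp$.

**Step 1: expansion around $L$.** Since $F$ vanishes on $L$, for $s\in\mathcal S$ and $y\in L$ we have

$$F(ts+y)=\sum_{l=1}^kt^l\,\Phi_l(s)(y). \tag{B.1}$$

Here $\Phi_l(s)$ is an $\mathcal H^k$-valued polynomial on $L$. Its $j$th coordinate is zero for $j<l$, and otherwise equals

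$$\binom jl\operatorname{Cov}\big((s^TX)^l(y^TX)^{j-l},\phi(Y)\big).$$

Let $\mathcal F_l$ be the span of the $\Phi_l(s)$, so that $\dim\mathcal F_l\le d^k$. Give it the norm $\|h\|_*^2=\mathbb E\|h(g)\|^2$, where $g$ is standard Gaussian on $L$.

Each of the $k$ coordinates of $h\in\mathcal F_l$ is homogeneous of degree less than $k$. Thus, for $\sigma\ge1$,

$$\|h\|_*^2\le\mathbb E\|h(\sigma g)\|^2\le\sigma^{2k}\|h\|_*^2,\qquad \mathbb E\|(\nabla h)(\sigma g)\|_{\rm HS}^2\le k\sigma^{2k}\|h\|_*^2. \tag{B.2}$$

The gradient bound for $\sigma=1$ follows from the Hermite expansion. Homogeneity also gives $\|h(0)\|\le\|h\|_*$.

**Step 2: one repetition.** The Brownian motions can be represented by one isonormal Gaussian process $\xi$ on $\mathcal H^k$. Put $f(v)=\xi(F(v))$. The population version of $\widehat b(\theta)$ is then $b(\theta)=\nabla f(v(\theta))$.

Put $a=P_{\mathcal S}g_0$, and let $A:\mathbb R^d\to\mathcal S$ have columns $P_{\mathcal S}g_1,\dots,P_{\mathcal S}g_d$. With probability at least $1-\alpha/4$, both $\|a\|$ and $\|A^{-1}\|$ are bounded by a constant in all repetitions. We work on this event.

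For $x\in\mathcal S$, put $\theta(x)=A^{-1}(x-a)$. Then

$$v(\theta(x))=x+y(x),$$

where $y:\mathcal S\to L$ is affine. Given $(a,A)$, the vector $y(x)$ is independent of $\xi$ and has the law of $\sigma g$, with $\sigma^2=1+\|\theta(x)\|^2$. This variance is bounded for $\|x\|\le1$.

For $h\in\mathcal F_l$, write $h^\xi(y)=\xi(h(y))$.

**Step 3: three bounds.** Each of the following holds outside an additional event of probability at most $\alpha/4$.

*(a) Sampling error.* In every repetition,

$$\sup_{\|x\|\le1}\|\widehat b(\theta(x))-b(\theta(x))\|\le CN^{-1/2}. \tag{B.3}$$

To see this, fix $\theta$ in the unit ball. By boundedness, $X(v(\theta)^TX)^{j-1}$ and $W_j(Y)$ have bounded fourth moments after averaging over the randomization. The sample means of these two variables and of their product therefore have mean squared error at most $C/N$. Hence $\mathbb E\|\widehat b(\theta)-b(\theta)\|\le CN^{-1/2}$. Interpolation gives the same bound for each coefficient, and Markov's inequality gives (B.3).

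*(b) Upper bound.* In every repetition, for all $l$ and all $h\in\mathcal F_l$,

$$\sup_{\|x\|\le1}\Big(|h^\xi(y(x))|+\|(\nabla h^\xi)(y(x))\|\Big)\le K\|h\|_*. \tag{B.4}$$

For fixed $h$ and $x$, the conditional second moments are bounded by (B.2). Apply Markov's inequality to an orthonormal basis of each $\mathcal F_l$ and to an interpolation set of points $x$. Linearity and interpolation then give (B.4).

*(c) Lower bound.* Index the repetitions by $i$. For all $l$ and all $s\in\mathcal S$,

$$\|\Phi_l(s)\|_*\le C\max_{i\le m}\big|\Phi_l(s)^{\xi_i}(y_i(0))\big|. \tag{B.5}$$

To prove this, consider

$$\mathcal T_l=\big\{\Phi_l(s)/\|\Phi_l(s)\|_*:\ \|s\|=1,\ \Phi_l(s)\ne0\big\}\subset\mathcal F_l.$$

This set is semialgebraic of dimension at most $d-1$. By quantifier elimination, its description in an orthonormal basis has complexity bounded in terms of $d$ and $k$. It therefore has an $\epsilon$-net of size at most $C\epsilon^{-(d-1)}$.

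Suppose that (B.4) holds and that some $h\in\mathcal T_l$ has $|h^{\xi_i}(y_i(0))|\le\epsilon$ for every $i$. Then some net point has all these values at most $(K+1)\epsilon$.

Fix a net point and condition on all the pairs $(a_i,A_i)$. Its $m$ values are independent Gaussian polynomials of degree at most $k$. By (B.2), their second moments are at least one. Anti-concentration and a union bound show that the event just described has probability at most

$$C\epsilon^{-(d-1)}\epsilon^{m/k}=C\epsilon^{1/k}.$$

Choose $\epsilon$ small and sum over $l$. Homogeneity in $s$ gives (B.5).

**Step 4: induction on the order.** Let $w\perp\widehat{\mathcal E}$ with $\|w\|\le1$. Write $w=s+z$ with $s\in\mathcal S$ and $z\in L$. In a given repetition, put $h_j=\Phi_j(s)^\xi$. Differentiating (B.1) gives

$$w^Tb(\theta(ts))=\sum_{j=1}^kR_j(t),\qquad R_j(t)=j\,t^{j-1}h_j(y(ts))+t^j\,z^T(\nabla h_j)(y(ts)).$$

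Because $w^T\widehat b\equiv0$, (B.3) bounds this sum by $CN^{-1/2}$ on $[-1,1]$. Each $R_j$ is a polynomial of degree at most $k$. Compare the coefficients of $t^{l-1}$.

- For $j>l$, the coefficient in $R_j$ is zero.
- For $j=l$, it is $l\,h_l(y(0))$.
- For $j<l$, its absolute value is at most $C\|\Phi_j(s)\|_*$, by (B.4) and interpolation.

Thus, in every repetition,

$$|h_l(y(0))|\le C\Big(N^{-1/2}+\sum_{j<l}\|\Phi_j(s)\|_*\Big).$$

By (B.5), a bound of the same form holds for $\|\Phi_l(s)\|_*$. Induction on $l$ yields

$$\max_{l\le k}\|\Phi_l(s)\|_*\le CN^{-1/2}. \tag{B.6}$$

Since $F(s)=\sum_l\Phi_l(s)(0)$, the theorem follows. ∎

#### B.2 Proof of Theorem 3.2

Let $s\in\mathcal S$ be a unit vector. By minimality, there is $y\perp\mathcal S$ such that $(s+y)^TX$ depends on $Y$. Bounded laws are determined by their moments, so

$$\operatorname{Cov}\big(((s+y)^TX)^j,\phi(Y)\big)\ne0$$

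for some $j$. This remains true for nearby $s$. By compactness, there is $k_0$ such that, for $k\ge k_0$ and every nonzero $s\in\mathcal S$, the polynomial $F$ does not vanish identically on $s+\mathcal S^\perp$.

Fix such a $k$, and let $\mathcal E$ be spanned by the coefficients of the population polynomials $b$. The proof of (B.6) applies to $\mathcal E$ with zero sampling error, for every $\alpha$. Almost surely, therefore, $\Phi_l(P_{\mathcal S}w)=0$ for all $l$ and all $w\perp\mathcal E$. By (B.1) and the choice of $k$, this forces $P_{\mathcal S}w=0$. Hence $\mathcal S\subseteq\mathcal E$ almost surely.

Write an orthonormal basis of $\mathcal S$ as linear combinations of the population coefficients. The weights are almost surely finite and do not depend on $N$. The same combinations of the empirical coefficients lie in $\widehat{\mathcal E}$ and have error $O_P(N^{-1/2})$. ∎

#### B.3 Proof of Theorem 3.3

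Let $\mathcal S$ be the admissible subspace in question. By Proposition 2.6(ii) and the homogeneity of the coordinates of $F$,

$$\|F(s)\|\ge\eta\|s\|^k\qquad\text{for }s\in\mathcal S,\ \|s\|\le1.$$

Also, $\operatorname{err}(\mathcal S,\widehat{\mathcal E})$ is the supremum of $\|P_{\mathcal S}w\|$ over $w\perp\widehat{\mathcal E}$ with $\|w\|\le1$. Theorem 3.1 gives $\eta\operatorname{err}(\mathcal S,\widehat{\mathcal E})^k\le CN^{-1/2}$. ∎

### C Proof of Theorem 3.4

Number the coordinates of $\mathbb R^p$ from $0$ to $p-1$.

**A base law.** Choose $(U,Y)$ as in Definition 2.5 with $\mathcal V^2(U,Y)>\gamma$. Let $Z$ be independent of this pair, with a smooth density $\psi$ supported in the ball of radius $\epsilon$. Put $X=(1-\epsilon)Ue_0+Z$. Independently, with probability $\epsilon$, replace $X$ by a uniform point of the unit ball.

Call the resulting law $P_0$, and fix $\epsilon$ small enough that $\mathcal V^2(e_0^TX,Y)>\gamma$. The conditional densities of $X$ are bounded below on the unit ball. Let $\rho$ be its marginal density.

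Let $\sigma_y$ be the conditional law of $(1-\epsilon)U$ given $Y=y$, minus its marginal law. It annihilates polynomials of degree less than $k$. Its $k$-fold primitive

$$\nu_y(t)=\int_{u\le t}\frac{(t-u)^{k-1}}{(k-1)!}\,\sigma_y(du)$$

is therefore supported in $[-1+\epsilon,1-\epsilon]$. Put

$$\Psi_y(x)=(1-\epsilon)\int\nu_y(t)\,\psi(x-te_0)\,dt.$$

These functions are supported in the unit ball and satisfy $\mathbb E\Psi_Y=0$. Each of their derivatives is bounded uniformly in $y$. Under $P_0$, the conditional density of $X$ is $\rho+\partial_0^k\Psi_y$.

**Perturbations.** Fix a bounded function $\chi$ such that $\chi(Y)$ is nonconstant with mean zero. Let $R$ be a homogeneous polynomial of degree $k$ divisible by the linear form $t\mapsto s^Tt$. Keep the law of $Y$, and give $X$ the conditional density

$$\rho+R(\partial)\Psi_y+\beta\chi(y)\,\partial_s\psi. \tag{C.1}$$

This is a density when $R$ is close to $t_0^k$ and $\beta$ is small. Call the joint law $P_{R,s,\beta}$.

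The Fourier transforms of the last two terms vanish on $s^\perp$, so $s^\perp\subseteq\mathcal I_X$. Integration by parts gives

$$\mathbb E[u^TX\mid Y]-\mathbb Eu^TX=-(s^Tu)\big(\kappa(Y)+\beta\chi(Y)\big),$$

where $\kappa$ does not depend on $u$ or $\beta$, and is zero for $k\ge2$. For all but at most one value of $\beta$, the last factor is not almost surely zero. We always avoid that value. Then $\mathcal I_X=s^\perp$ and $\mathcal S_X=\operatorname{span}(s)$.

By continuity of dCov, $P_{R,s,\beta}\in\mathcal P_p(1,\gamma)$ whenever $(R,s,\beta)$ is sufficiently close to $(t_0^k,e_0,0)$. In both parts below, put $s_j=e_0-\tau e_j$.

**Part (i).** For $1\le j<p$, let $P_j=P_{R_j,s_j,\beta}$, where

$$R_j=t_0^k-\tau^kt_j^k,\qquad 0<\beta\le\tau^k.$$

The lower bound on the base density gives $\chi^2(P_j\,\|\,P_0)\le C\tau^{2k}$ for the chi-squared divergence. Take $\tau=c_0N^{-1/(2k)}$ with $c_0\le1$ small enough that every $P_j$ lies in the class and $\operatorname{TV}(P_j^N,P_0^N)\le1/8$.

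Let $\dim\mathcal E\le D$, and put $\mathcal E'=\mathcal E+\operatorname{span}(e_0)$. If $\operatorname{err}(\operatorname{span}(s_j),\mathcal E)\le\tau/2$, then

$$\operatorname{dist}(e_j,\mathcal E')\le\tfrac12\sqrt{1+\tau^2}\le2^{-1/2}.$$

Since $\sum_j\|P_{\mathcal E'}e_j\|^2\le D+1$, this happens for at most $2(D+1)$ of the $16(D+1)$ indices.

For some $j$, the event $\operatorname{err}(\operatorname{span}(s_j),\widetilde{\mathcal E})\le\tau/2$ therefore has probability at most $1/8$ under $P_0$. Its probability under $P_j$ is at most $1/4$.

**Part (ii).** Fix a small $\tau>0$, independent of $N$, and put $R=\prod_{j=1}^k(t_0-\tau t_j)$. At $\beta=0$, the laws $P_{R,s_j,\beta}$ coincide. Choose $\beta>0$ so small that each $N$-fold product is within total variation $1/(2k)$ of the product of this common law.

The vectors $s_1,\dots,s_k$ are linearly independent. By compactness, there is $c>0$ such that every subspace of dimension less than $k$ has coverage error at least $c$ for one of their spans. Under the common law, this happens for some fixed $j$ with probability at least $1/k$. Under $P_{R,s_j,\beta}$, it happens with probability at least $1/(2k)$. ∎

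### D Proof of Theorem 3.5

**Lemma D.1.** Under the assumptions of Theorem 3.5, there is $c=c(k,\gamma,q)>0$ such that $\mathcal V^2(Q_{\mathcal S}X,Y)\ge c$ whenever $\dim\mathcal S<d_x$.

*Proof.* Choose a unit vector $u\in\mathcal S_X\cap\mathcal S^\perp$ and put $Z=Q_{\mathcal S}X$, so that $u^TZ=u^TX$. By Proposition 2.6(ii), some $j\le k$ satisfies

$$\|\mathbb E[(u^TZ)^j\bar\phi(Y)]\|\ge\eta':=\eta/\sqrt k.$$

Insert $\|z\|=(2\sqrt\pi)^{-1}\int_0^\infty(1-e^{-t\|z\|^2})t^{-3/2}dt$ into (2.1), and expand $e^{2tZ^TZ'}$. This gives

$$\mathcal V^2(Z,Y)=\frac1{\sqrt\pi}\int_0^\infty\sum_{n\ge0}\frac{(2t)^n}{n!}\Big\|\mathbb E\big[e^{-t\|Z\|^2}Z^{\otimes n}\otimes\bar\phi(Y)\big]\Big\|^2t^{-3/2}dt.$$

Keeping only $n=j$ and $t\in[1,2]$, and contracting with $u^{\otimes j}$, we obtain

$$\mathcal V^2(Z,Y)\ge c_k\int_1^2\Big\|\mathbb E\big[e^{-t\|Z\|^2}(u^TZ)^j\bar\phi(Y)\big]\Big\|^2dt.$$

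The functions $r\mapsto\int_1^2a(t)e^{-tr}dt$, with $a\in L^2[1,2]$, are dense in $C[0,1]$. Indeed, a measure annihilating them has an entire Laplace transform that vanishes on $[1,2]$, and so is zero. Choose $a$ whose function is uniformly within $\eta'/2$ of $1$. Since $\|Z\|\le1$ and $\mathbb E\|\bar\phi(Y)\|\le1$, the Cauchy–Schwarz inequality yields

$$\eta'/2\le\|a\|_{L^2}\sqrt{\mathcal V^2(Z,Y)/c_k}.\qquad∎$$

*Proof of the theorem.* The nets can be chosen with $O(N^{dD(d,k)})$ elements in total, which gives the running time. They are independent of the second sample. The statistic $\Omega_N$ is a $U$-statistic of order four with a kernel bounded by an absolute constant. Hoeffding's inequality [19] therefore bounds the probability of a deviation $t$ by $2e^{-cNt^2}$. With probability at least $1-\alpha/2$, its error on every net element is at most $C\sqrt{\log N/N}$.

By Theorem 3.3, with probability at least $1-\alpha/2$,

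$$\epsilon:=\operatorname{err}(\mathcal S_X,\widehat{\mathcal E})\le CN^{-1/(2k)}.$$

For large $N$ we have $\epsilon<1$. Then $P_{\widehat{\mathcal E}}\mathcal S_X$ has dimension $d_x$ and is at distance $\epsilon$ from $\mathcal S_X$. By (2.1), the map $\mathcal S\mapsto\mathcal V^2(Q_{\mathcal S}X,Y)$ is Lipschitz in $\Delta_m$ with an absolute constant, and it vanishes at $\mathcal S_X$. Some net element of dimension $d_x$ thus has value at most $CN^{-1/(2k)}$.

For $N\ge N_0$, this element passes the threshold $1/\log N$. By Lemma D.1, no element of smaller dimension does. Hence $\dim\widehat{\mathcal S}=d_x$. Comparing $\widehat{\mathcal S}$ with this element, and applying the deviation bound to both, gives the stated residual dCov. ∎
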